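# The Size of Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct and inverse sums of superprediction sets make new proper losses from old ones, and each such operation is itself specified by a two-class loss. We ask how many two-class losses must be combined to obtain a given $n$-class loss to within $\varepsilon$. For positive, strongly concave Bayes risks with $s>2$ derivatives, the worst-case answer is $\varepsilon^{-\kappa}$ up to logarithmic factors, where $\kappa=\max\{0,\frac{n-1}{s}-\frac12\}$. Hence polylogarithmically many suffice exactly when $s\ge 2(n-1)$. For mixable losses the exponent is $\frac{n-2}{2}$. We also find the exponents when the ingredients have $m$ classes, and deduce that for every $n\ge3$ some mixable $n$-class loss is not a finite combination of losses with fewer classes.

**Keywords:** proper losses, convex bodies, direct and inverse sums, inverse losses, mixability, superpositions, metric entropy.

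## 1. Introduction

A proper loss for two classes is easy to design, since it amounts to a convex curve. A proper loss for $n$ classes amounts to a convex body in $\mathbb R^n$. Williamson (2014), extending Seeger (1990), proposed building such bodies with two families of binary operations, the direct sums $\oplus_C$ and the inverse sums $\square_C$. Williamson and Cranko (2023) developed the concave and $m$-ary versions.

The parameter $C$ is a planar convex set, so it too is a loss. An expression in this algebra therefore assembles a multiclass loss out of two-class losses. We ask how long the expression has to be. The ingredients are unrestricted, and we only count them.

Polyhedral approximation gives a first answer. A bounded loss can be approximated to within $\varepsilon$ using $O(\varepsilon^{-(n-1)/2})$ loss vectors (Dudley, 1974; Bronshtein and Ivanov, 1975). This makes no use of the freedom to choose $C$. We show that each use of that freedom is worth $\varepsilon^{-1/2}$ bits, up to logarithms. Deep nesting cannot extract more, and all of those bits can be put to work on a target of higher dimension. Figure 1 lists the consequences.

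> - Mixable losses: $\varepsilon^{-(n-m)/2}$ ingredients.
> - Positive, strongly concave $C^s$ Bayes risks: $\varepsilon^{-\kappa}$ ingredients, where $\kappa=\max\{0,\frac{n-1}{s}-\frac{m-1}{2}\}$.
> - The number drops from polynomial to polylogarithmic at $s=\frac{2(n-1)}{m-1}$. For three classes built from two, this is four derivatives.
>
> Figure 1: Worst-case number of $m$-class losses needed to build an $n$-class loss, up to logarithmic factors.

The question is a convex relative of Hilbert's thirteenth problem. With arbitrary continuous ingredients a bounded number always suffices (Kolmogorov, 1957). With smooth ingredients, the ratio of dimension to smoothness is an obstruction (Vitushkin, 1954; Kolmogorov and Tikhomirov, 1959). Our lower bound follows that entropy method, with convexity counting as two derivatives, as in Bronshtein (1976). The additional work is to control expressions of unbounded depth whose ingredients have unbounded slopes. Our upper bound shows that the obstruction is sharp, even though the algebra has no subtraction and every intermediate function must be concave.

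The closest quantitative results we know concern sums of arbitrary ridge functions. For $C^s$ targets in $n-1$ variables and summands in $m-1$ variables, the order of the number of terms required is $\varepsilon^{-(n-m)/s}$ (Maiorov, 1999; Geuchen et al., 2024). Our exponent is strictly smaller for every $s>2$. Fawzi (2019), Averkov (2019) and Saunderson (2020) showed that certain cones have no exact lift over products of small cones. Their obstruction is neighbourliness, which a smooth, positively curved boundary does not exhibit. Kleinberg et al. (2023) showed that the decomposition of two-class losses into mixtures of elementary ones does not extend to more classes. Deschatre and Warin (2025) proved density theorems for networks of univariate convex functions.

Section 2 fixes notation and §3 states the main results. Section 4 proves the lower bounds. The constructions for smooth and for mixable losses are in §5 and §6, and §7 records what remains open. The longer proofs are in Appendix A.

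## 2. Preliminaries

Let $\mathcal B_n$ be the set of continuous, concave, 1-homogeneous functions $f\colon\mathbb R^n_+\to\mathbb R_+$. These are the conditional Bayes risks of non-negative proper losses. The loss is the supergradient of $f$, and the superprediction set is
$$S_f=\{z:\langle z,p\rangle\ge f(p)\ \ \forall p\in\mathbb R^n_+\}.$$
Members of $\mathcal B_n$ are superadditive and hence non-decreasing. We identify them with their restrictions to the simplex $\Delta^n$. We measure error by $\sup_{\Delta^n}|f-g|$, which is the $l_\infty$ Hausdorff distance between $S_f$ and $S_g$.

For $\varphi\in\mathcal B_m$ and $f_1,\dots,f_m\in\mathcal B_n$, the *direct* and *inverse sums* are
$$\oplus_\varphi(f_1,\dots,f_m)(p):=\varphi(f_1(p),\dots,f_m(p)),$$
$$\square_\varphi(f_1,\dots,f_m)(p):=\max_{p^1+\dots+p^m=p,\ p^i\ge0}\varphi(f_1(p^1),\dots,f_m(p^m)).$$
Both belong to $\mathcal B_n$; continuity of the second follows from Rockafellar (1970, Theorem 10.2). For $m=2$ they are the concave forms of Williamson (2014, Definition 7), with $\varphi$ the concave gauge of $C$.

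Non-negative linear combinations and minima are direct sums. The least concave majorant of $f$ and $g$, written $\operatorname{hull}(f,g)$, is the inverse sum with $\varphi(y)=y_1+y_2$. Its superprediction set is $S_f\cap S_g$.

Throughout,
$$2\le m<n,\qquad d:=n-1,\qquad r:=m-1,\qquad 0<\varepsilon\le\tfrac12 .$$
We use coordinates $x=(p_1,\dots,p_d)$ on $\Delta^n$, ranging over $X:=\{x\ge0:\sum_i x_i\le1\}$. The Euclidean norm is $|\cdot|$ and the all-ones vector is $\mathbf 1$.

The $C^s$ norm bounds the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of top order. For $s>2$, let $\mathcal L^s_R$ consist of those $L\in\mathcal B_n$ that extend from $X$ to $\mathbb R^d$ with $C^s$ norm at most $R$ and satisfy
$$L\ge 1/R,\qquad \nabla^2L\preceq -I/R\qquad\text{on }X.$$
The second condition is strong properness. The first can be arranged by adding a constant to the loss, which changes no regret. Relabelling the classes changes $R$ by a bounded factor. Implied constants depend only on $n$, $s$ and $R$ unless we say otherwise.

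Finally, $L$ is *$\eta$-mixable* if $\{(e^{-\eta z_i})_i:z\in S_L\}$ is convex (Vovk, 1995), and *mixable* if this holds for some $\eta>0$.

## 3. Formulas for Losses

**Definition 1** *An* $m$-formula *is a finite rooted tree. Each leaf is labelled by a coordinate $p_i$. Each other node, called a* gate, *has $m$ children and is labelled $\oplus_\varphi$ or $\square_\varphi$ for its own arbitrary $\varphi\in\mathcal B_m$. Its* size *is the number of gates. We write $\operatorname{size}_m(L,\varepsilon)$ for the least size of an $m$-formula whose value is within $\varepsilon$ of $L$ on $\Delta^n$.*

A gate may ignore some arguments, so all the binary operations are available for every $m$.

The familiar losses have exact 2-formulas. The Bayes risk of log loss is $\sum_{i\ge2}h(p_1+\dots+p_{i-1},p_i)$, where $h$ is the homogeneous binary entropy. That of Brier loss is $\sum_i b(p_i,\sum_{j\ne i}p_j)$, where $b(y)=y_1y_2/(y_1+y_2)$. Polarity exchanges direct and inverse sums (Williamson and Cranko, 2023) and fixes the leaves, so the inverse losses have exact formulas of the same size. Our results concern general losses.

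**Theorem 2** *Let $s>2$ and $\kappa:=\max\left\{0,\frac{n-1}{s}-\frac{m-1}{2}\right\}$.*

*(a) Every $L\in\mathcal L^s_R$ satisfies $\operatorname{size}_m(L,\varepsilon)=O\big(\varepsilon^{-\kappa}\log^{4n}(1/\varepsilon)\big)$.*

*(b) For $R$ large enough there is a mixable $L\in\mathcal L^s_R$ with $\operatorname{size}_m(L,\varepsilon)\ge\varepsilon^{-\kappa}\log^{-4n}(1/\varepsilon)$ for all small $\varepsilon$.*

**Theorem 3** *(a) Every $\eta$-mixable $L\in\mathcal B_n$ satisfies $\operatorname{size}_m(L,\varepsilon)=O\big(1+(\eta\varepsilon)^{-(n-m)/2}\big)$.*

*(b) There is a mixable $L\in\mathcal B_n$ with $\operatorname{size}_m(L,\varepsilon)\ge\varepsilon^{-(n-m)/2}\log^{-4n}(1/\varepsilon)$ for all small $\varepsilon$.*

Each lower bound holds for one fixed loss. Taking $m=n-1$ gives the following.

**Corollary 4** *For every $n\ge3$, some mixable $n$-class proper loss cannot be obtained from the coordinates by finitely many direct and inverse sums of arity less than $n$.*

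## 4. How Much a Formula Can Hold

To count formulas we round their gates. If each of $k$ gates is rounded with relative error $\delta$, the errors may add up to $k\delta$, which gives the wrong exponent. We instead round so that the main error is charged only to arguments other than the first.

**Proposition 5** *Let $\delta,\tau\in(0,\frac12]$ and $D:=\operatorname{diag}(1,1+\delta,\dots,1+\delta)$. There is a set $\mathcal N\subset\mathcal B_m$ with $\log|\mathcal N|=O(\delta^{-r/2}\log^{m+1}(1/\tau))$ and the following property. For each $\varphi\in\mathcal B_m$ with $1\le\varphi(\mathbf 1)\le m$, some $\tilde\varphi\in\mathcal N$ satisfies*
$$\varphi(y)\le\tilde\varphi(y)\le\varphi\big(Dy+4\tau\|y\|_1\mathbf 1\big)\qquad\forall y\in\mathbb R^m_+.$$

We then make the largest subtree the first argument of every gate, as in the heavy-path decomposition of Sleator and Tarjan (1983). A path from the root collects only $O(\log k)$ factors $1+\delta$, and this leads to the next bound.

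**Proposition 6** *Let $\Delta_0:=\{p\in\Delta^n:\min_ip_i\ge\frac1{2n}\}$ and $k\ge1$. The $m$-formulas of size at most $k$ that are bounded by $2n$ on $\Delta^n$ can be covered by*
$$\exp\Big(O\big(k\,\varepsilon^{-r/2}\log^{2m}(k/\varepsilon)\big)\Big)$$
*balls of radius $\varepsilon$ in the supremum norm on $\Delta_0$.*

Both proofs are in Appendix A. From now on let
$$q(x):=2d-|x|^2 .$$

**Proof (Theorems 2(b) and 3(b))** Allow any $s\ge2$; the case $s=2$ gives $\kappa=(n-m)/2$. Fix a smooth compactly supported $\psi$ with $\psi(0)=1$. For each large $j$, choose a set $V_j$ of at least $c2^{jd}$ points such that the functions $\psi(2^j(x-v))$, $v\in V_j$, have disjoint supports inside $\Delta_0$. With independent uniform signs $\sigma_{j,v}$, put
$$L(x):=q(x)+c_0\sum_j j^{-2}2^{-js}\sum_{v\in V_j}\sigma_{j,v}\,\psi(2^j(x-v)).$$
The $j$th term has $C^s$ norm and second derivatives $O(j^{-2})$. For small $c_0$, therefore, $L$ is twice continuously differentiable, $|L-q|\le1$ and $-3I\preceq\nabla^2L\preceq-I$. If $s>2$, then $L\in\mathcal L^s_R$ for some $R=R(n,s)$.

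Van Erven et al. (2012) show that a continuous strictly proper loss, continuously differentiable in the interior, is $\eta$-mixable if and only if $\eta L-H$ is convex, where $H$ is the Shannon entropy. Since $\nabla^2H\preceq-I$, our $L$ is $\frac13$-mixable.

The size bound is trivial if $\kappa=0$, so assume $\kappa>0$. Put
$$\varepsilon_j:=c_0j^{-2}2^{-js}/4,\qquad k_j:=\lfloor2^{js\kappa}j^{-3m}\rfloor .$$
As $s\kappa+sr/2=d$, the cover in Proposition 6 for $(k_j,\varepsilon_j)$ has $\exp(O(2^{jd}/j))$ balls.

Condition on all signs outside level $j$. The $2^{|V_j|}$ equally likely functions $L$ are $8\varepsilon_j$-separated on $\Delta_0$, so each centre of the cover is within $2\varepsilon_j$ of at most one of them. Hence
$$\Pr\big(\operatorname{size}_m(L,\varepsilon_j)\le k_j\big)\le2^{-c2^{jd}}\exp(O(2^{jd}/j)).$$
By the Borel–Cantelli lemma, almost surely $\operatorname{size}_m(L,\varepsilon_j)>k_j$ for all large $j$. For $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$ this gives $\operatorname{size}_m(L,\varepsilon)\ge c'\varepsilon^{-\kappa}j^{-3m-2\kappa}$, and $3m+2\kappa<4n$. ■

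## 5. Storing a Table in a Loss

Since we cannot subtract, a small function $u$ will always be represented in the form $Bq+u$. The constant $B$ is curvature that the target loss must eventually supply, so it has to stay bounded however many gates are used.

**Proposition 7** *Let $\Lambda$ be a matrix with $d$ columns, at most $r$ rows, and entries in $[-1,1]$.*

*(a) If $h$ is continuous, concave and non-negative on a simplex containing $\Lambda X$, then $h(\Lambda x)$ is a formula of size $O(1)$. In particular $q$ is a formula of size $O(1)$.*

*(b) There is a constant $C_0$ such that, if $g$ is twice continuously differentiable with $|g|\le b$ and $\|\nabla^2g\|\le b$, then $g(\Lambda x)+C_0bq(x)$ is a formula of size $O(1)$.*

**Proof** (a) The barycentric coordinates of $\Lambda x$ are affine and non-negative on $X$, so they are non-negative combinations of the $p_i$. Feed them to the direct sum given by the homogeneous extension of $h$. For the last claim, write $q=\sum_i(2-x_i^2)$.

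(b) Fix a simplex containing the cube $\{\|t\|_\infty\le1\}$, and choose $C_1$ with $C_1\ge1+|t|^2$ on it. Part (a) applies to $h(t)=g(t)+b(C_1-|t|^2)$. Let $(\lambda_i,\theta_i)$ be orthonormal eigenpairs of $\Lambda'\Lambda$. What remains to be added is
$$b\sum_{i=1}^d\Big(2C_0-C_1/d-(C_0-\lambda_i)\langle\theta_i,x\rangle^2\Big).$$
Part (a) applies to each summand when $C_0\ge C_1+rd$. ■

Call a smooth function *Gevrey* if $|\partial^\gamma\psi|\le C^{|\gamma|+1}(\gamma!)^2$ for some $C$ and all multi-indices $\gamma$. Gevrey functions form an algebra containing cutoffs, partitions of unity, and cut-off analytic functions. Periodic ones have Fourier coefficients $O(\exp(-c|j|^{1/2}))$ at frequency $j$ (Rodino, 1993).

Let $Y:=\{x\in X:p_n\ge\frac1{2n}\}$. The following is the main construction.

**Proposition 8** *Fix a Gevrey function $\psi$ supported in $[-1,1]^d$. Let $0<\delta\le\frac1{8nd}$ and $0<A\le\delta^2$, and let $|\alpha_v|\le A$ for $v\in\delta\mathbb Z^d$. Then some $m$-formula of size*
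$$O\big(\delta^{-d}A^{r/2}+\log^{4d}(1/\varepsilon)\big)$$
*equals*
$$Bq(x)+\sum_v\alpha_v\,\psi\Big(\frac{x-v}{\delta}\Big)+O(\varepsilon)\qquad\text{on }Y.$$
*Here $B$ and the implied constants depend only on $n$ and $\psi$.*

A function of $r$ variables with bounded curvature can hold $A^{-r/2}$ numbers of size $A$, so the first term says that the gates are filled to capacity. As in Kolmogorov (1957), we work on shifted families of separated cubes and give each cube a low-dimensional address. Kolmogorov's addresses are nearly constant on each cube, which would cost too much curvature here. We use a linear address, read the table only at the corners of the cubes, and let a hull operation spread each value across its cube. A gate shaped like the Brier loss then multiplies the stored values by $\psi$.

Applying this at every dyadic scale gives a local result. The use of local Taylor polynomials, and of squaring in order to multiply, follows Yarotsky (2017).

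**Proposition 9** *There is $\rho_0=\rho_0(n,s,R)>0$ such that for all $L\in\mathcal L^s_R$ and $p^0\in\Delta^n$, some $m$-formula of size $O(\varepsilon^{-\kappa}\log^{4n}(1/\varepsilon))$ is within $\varepsilon$ of $L$ at all points of $\Delta^n$ within distance $\rho_0$ of $p^0$.*

Propositions 8 and 9 are proved in Appendix A. It remains to glue the local formulas together.

**Proof (Theorem 2(a))** Fix a small $\rho>0$. Cover $\Delta^n$ by boundedly many simplices $\Pi=w+\rho\Delta^n$, where $w\ge0$ and $\|w\|_1=1-\rho$. For each of them let $F_\Pi$ be the formula from Proposition 9 at a point of $\Pi$, and put
$$M:=\max_\Pi L,\qquad\lambda(p):=\min\Big\{\|p\|_1,\ \min_{i:w_i>0}\frac{p_i}{w_i}\Big\},\qquad G_\Pi:=\min\{F_\Pi,M\lambda\}.$$
On $\Pi$ we have $\lambda=1$, and hence $G_\Pi\ge L-\varepsilon$.

We claim that $G_\Pi\le L+\varepsilon$ on all of $\Delta^n$. Given $p$, write $\lambda=\lambda(p)$ and let $p'\in\Delta^n$ be the normalisation of $p-\lambda w\ge0$. Then $p=\lambda(w+\rho p')+(1-\lambda)p'$, so
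$$L(p)\ge\lambda(M-O(\rho))+(1-\lambda)/R .$$
Thus either $M\lambda\le L(p)$ or $1-\lambda=O(\rho)$. In the second case $p$ is within $O(\rho)$ of $\Pi$, so $F_\Pi(p)\le L(p)+\varepsilon$ provided $\rho$ was chosen small enough. This proves the claim.

Since $L+\varepsilon$ is concave, the hull of the $G_\Pi$ is within $\varepsilon$ of $L$. ■

## 6. Mixable Losses

A mixable loss can be rebuilt from its restrictions to parallel $m$-class slices.

**Proof (Theorem 3(a))** By continuity it suffices to control the error at interior points $p$. Let $c\in S_L$ be a supergradient of $L$ at $p$. The point $e^{-\eta c}$ maximises $u\mapsto\sum_ip_i\log u_i$ over the convex set $e^{-\eta S_L}$. The first-order condition gives $\sum_ip_ie^{\eta(c_i-z_i)}\le1$ for all $z\in S_L$. By Jensen's inequality, $\eta\langle P,c-z\rangle\le\mathrm{KL}(P\|p)$ for every $P\in\Delta^n$. Therefore any random $P$ with mean $p$ satisfies
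$$\mathbb E\,L(P)\ge L(p)-\eta^{-1}\,\mathbb E\,\mathrm{KL}(P\|p).\tag{1}$$

Let $w=(w_0,\dots,w_{n-m}):=(p_1+\dots+p_m,p_{m+1},\dots,p_n)$, and let $J\ge2n^2$ be an integer. Round every entry except a largest one, independently and without bias, to an adjacent point of $\{(j/J)^2:0\le j\le J\}$. Adjust the largest entry to keep the sum equal to one. Each rounded entry moves by at most $2/J$, so the result $W$ is a probability vector. It lies in a fixed set of at most $n(J+1)^{n-m}$ points.

Suppose a rounded entry $w_i$ lies in $[a,b]=[j^2/J^2,(j+1)^2/J^2]$. Its variance $(w_i-a)(b-w_i)$ is at most $J^{-2}$, and also at most $\frac94w_iJ^{-2}$. The largest entry is at least $1/n$ and has variance at most $nJ^{-2}$. Hence
$$\mathbb E\,\mathrm{KL}(W\|w)\le\sum_i\frac{\operatorname{Var}W_i}{w_i}=O(J^{-2}).$$
Obtain $P$ from $W$ by splitting $W_0$ in the proportions $p_1:\dots:p_m$. Then $\mathbb EP=p$ and $\mathrm{KL}(P\|p)=\mathrm{KL}(W\|w)$.

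For each possible $W$ and each $i\le m$, let $v^i:=(W_0e_i,W_1,\dots,W_{n-m})\in\Delta^n$, where $e_i\in\mathbb R^m$ is the $i$th basis vector. Put
$$f_i(p):=\min_{j:v^i_j>0}p_j/v^i_j,\qquad\varphi(y):=L\Big(\sum_iy_iv^i\Big).$$
The formula $G_W:=\square_\varphi(f_1,\dots,f_m)$ has size $O(1)$ and value
$$G_W(p)=\max\Big\{L\Big(\sum_iy_iv^i\Big):y\ge0,\ \sum_iy_iv^i\le p\Big\}.$$
So $G_W\le L$, with equality on the convex hull of the $v^i$, which contains $P$. The hull $F$ of all the $G_W$ thus satisfies $L(p)\ge F(p)\ge\mathbb E\,L(P)$. By (1) the error is $O(\eta^{-1}J^{-2})$. Take $J$ of order $1+(\eta\varepsilon)^{-1/2}$. ■

## 7. Conclusions

Up to logarithms, the length of a description in the algebra of losses is a ratio of two metric entropies: that of the target class, $\varepsilon^{-(n-1)/s}$, and that of one ingredient, $\varepsilon^{-(m-1)/2}$. When one ingredient has enough capacity to describe the target, a formula of polylogarithmic size can unpack it. The only inverse sum that this construction needs is intersection of superprediction sets.

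The threshold is unchanged if intermediate losses may be reused, so that trees become acyclic graphs. The proof of Proposition 6 then applies with $\delta$ of order $\varepsilon/k$, which replaces the factor $k$ by $k^{(m+1)/2}$. The lower bound becomes $\varepsilon^{-2\kappa/(m+1)}$ up to logarithms, which is still polynomial whenever $\kappa>0$.

Two questions remain. We have not decided whether losses above the threshold have exact finite formulas. For bounded losses that are neither smooth nor mixable, we know only that the worst-case exponent lies between $(n-m)/2$ and $(n-1)/2$.

## References

G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry*, 3:128–151, 2019.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

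T. Deschatre and X. Warin. Input convex Kolmogorov Arnold networks. arXiv:2505.21208, 2025.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

T. van Erven, M. D. Reid, and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *Journal of Machine Learning Research*, 13:1639–1663, 2012.

H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 175:109–118, 2019.

P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.

R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: Forecasting for an unknown agent. In *Conference on Learning Theory*, 2023.

A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114:953–956, 1957.

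A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

V. E. Maiorov. On best approximation by ridge functions. *Journal of Approximation Theory*, 99:68–94, 1999.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.

J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, 30, 2020. arXiv:1902.06401.

A. Seeger. Direct and inverse addition in convex analysis and applications. *Journal of Mathematical Analysis and Applications*, 148:317–349, 1990.

D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.

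A. G. Vitushkin. On Hilbert's thirteenth problem. *Doklady Akademii Nauk SSSR*, 95:701–704, 1954.

V. Vovk. A game of prediction with expert advice. In *Conference on Computational Learning Theory*, pages 51–60, 1995.

R. C. Williamson. The geometry of losses. In *Conference on Learning Theory (JMLR: W&CP)*, volume 35, 2014.

R. C. Williamson and Z. Cranko. The geometry and calculus of losses. *Journal of Machine Learning Research*, 24, 2023. arXiv:2209.00238.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

## Appendix A. Proofs

**Proof (Proposition 5)** We use a rescaled form of Dudley's (1974) construction, in the parametrisation of Minty (1962).

By homogeneity assume $\|y\|_1=1$. Put $x:=D(y+\tau\mathbf 1)\in[\tau,3]^m$ and let $c$ be a supergradient of $\varphi$ at $x$. Then $c\ge0$, $\langle c,\cdot\rangle\ge\varphi$ and $\langle c,x\rangle=\varphi(x)\le3m$. Put $z:=x/x_1$ and $w:=\sum_{i\ge2}c_iz_i$. Each $c_i$, and also $w$, is at most $3m/\tau$.

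Choose powers of two $\zeta_2,\dots,\zeta_m$ and $\Omega$ with $\zeta_i\le z_i<2\zeta_i$ and $\Omega\le\max\{w,\tau\}<2\Omega$. Define $\hat z,\hat c\in[0,2]^r$ by
$$\hat z_i:=z_i/\zeta_i,\qquad\hat c_i:=c_i\zeta_i/\Omega\qquad(i\ge2).$$
Classify $y$ by $(\zeta,\Omega)$ and by the cell containing $\hat z-\hat c$ in a grid whose cells have diameter $\sqrt\delta$. There are $O(\delta^{-r/2}\log^m(1/\tau))$ classes. Choose one representative of each non-empty class, and mark with primes the data of the representative of $y$.

Since $\langle c'-c,z'\rangle\le0$, and $-\langle a,b\rangle\le|a-b|^2/4$ for any vectors $a,b$,
$$\langle c',z\rangle-\varphi(z)\le\langle c'-c,z-z'\rangle=-\Omega\langle\hat c'-\hat c,\hat z'-\hat z\rangle\le\frac{\Omega\delta}4\le\frac{(w'+\tau)\delta}4 .$$
Since $z_i\ge z_i'/2$,
$$\langle c',z\rangle-\langle c',D^{-1}z\rangle=\frac\delta{1+\delta}\sum_{i\ge2}c_i'z_i\ge\frac{\delta w'}3 .$$
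Hence $\langle c',D^{-1}z\rangle\le\varphi(z)+\tau\delta/4$. Multiplying by $x_1$ gives $\langle c',y\rangle\le\varphi(x)+\tau$.

Round the entries of each $c'$ up to multiples of $\tau$, and let $\tilde\varphi$ be the minimum of the resulting linear forms. Then $\tilde\varphi\ge\varphi$ and, because $\varphi(\mathbf 1)\ge1$,
$$\tilde\varphi(y)\le\varphi(x)+2\tau\le\varphi(x+2\tau\mathbf 1)\le\varphi(Dy+4\tau\mathbf 1).$$
Each linear form is specified by $O(\log(1/\tau))$ bits, which bounds $|\mathcal N|$. ■

**Proof (Proposition 6)** Let $F\not\equiv0$ be such a formula. Replace any identically zero subformula by a leaf, freezing the corresponding argument of its parent at zero. Set aside the factor $F(\mathbf 1)\le2n^2$, and rescale the gates so that every node computes a function with $f(\mathbf 1)=1$. Then
$$f(p)\le\|p\|_1,\qquad f(p)+t\le f(p+t\mathbf 1)\quad(t\ge0).\tag{2}$$
A direct gate now has $\varphi(\mathbf 1)=1$. An inverse gate has $\varphi(\mathbf 1)\ge1$ by monotonicity, and $\varphi(\mathbf 1)\le m$ by splitting $\mathbf 1$ equally.

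Order the children of each gate so that the first has the most leaves, and call the edges to the others *light*. Descending a light edge at least halves the number of leaves, so a path contains at most $\log_2(mk)$ light edges.

Replace every $\varphi$ by $\tilde\varphi$ from Proposition 5, and write $\tilde f$ for the new value of a node. Clearly $\tilde f\ge f$. Let $Tp:=p+4m\tau\|p\|_1\mathbf 1$, which is linear on the orthant. We claim that
$$\tilde f(p)\le(1+\delta)^l f(T^hp),\tag{3}$$
where $h$ is the height of the node and $l$ is the greatest number of light edges on a path below it.

This is clear at leaves. Consider a gate with children $f_i$. For a direct gate put $p^i:=p$. For an inverse gate let $(p^i)$ be a split attaining $\tilde f(p)$. Set $y_i:=\tilde f_i(p^i)$, $P^i:=T^{h-1}p^i$ and $P:=T^{h-1}p$. By induction and monotonicity,
$$(Dy)_i\le(1+\delta)^lf_i(P^i),\qquad\|y\|_1\le(1+\delta)^l\sigma,\qquad\text{where }\sigma:=\sum_i\|P^i\|_1 .$$
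Proposition 5 and (2) give
$$\tilde f(p)\le(1+\delta)^l\,\varphi\Big(\big(f_i(P^i+4\tau\sigma\mathbf 1)\big)_{i\le m}\Big).$$
For a direct gate, each $P^i+4\tau\sigma\mathbf 1$ equals $TP$. For an inverse gate, these vectors sum to $TP$. This proves (3).

Take $\delta=c\varepsilon/\log_2(mk)$ and $\tau=c\varepsilon/k$ with $c$ small. For $p\in\Delta_0$ we then have $T^kp\le(1+O(c\varepsilon))p$, so $|\tilde f-f|=O(c\varepsilon)$ at the root. Finally round the factor $F(\mathbf 1)$ to a multiple of $c\varepsilon$. There are $e^{O(k)}$ choices for the tree, its leaf labels and its gate types, at most $|\mathcal N|^k$ for the gates, and $O(1/\varepsilon)$ for the factor. ■

**Proof (Proposition 8)** Splitting the sum into $5^d$ parts, we may assume that $v$ ranges over $V:=\delta(\omega+5\mathbb Z^d)$ for a fixed $\omega\in\mathbb Z^d$. Put $\xi:=x/\delta-\omega$.

The *cells* are the open cubes $v+\delta(-2,2)^d$ for $v\in V$, and $U$ is the part of $Y$ that they cover. A *table* assigns a number in $[-A,A]$ to each cell. We regard it as a function that is constant on each closed cell. Every point of $\delta\mathbb Z^d$ lies in exactly one closed cell.

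Say that $u\colon U\to\mathbb R$ is *carried* if there are $B=O(1)$ and a formula $F$, of the size claimed in the proposition, with
$$F=Bq+O(\delta^2)\ \text{ on }X,\qquad F=Bq+u+O(\varepsilon\delta^2)\ \text{ on }U.$$
We may increase $B$ by adding a multiple of $q$, and the sum of two carried functions is carried. The steps below are applied a bounded number of times, so all constants stay bounded.

*Step 1. If $\Psi(x,\xi)$ is a fixed Gevrey function, 5-periodic in each variable, then $\delta^2\Psi$ is carried.*

Write $\Psi$ as a sum of phase-shifted cosines with frequencies $(j,\theta)\in\mathbb Z^{2d}$ and non-negative coefficients. Keeping the $O(\log^{4d}(1/\varepsilon))$ terms with $|j|+|\theta|\le C\log^2(1/\varepsilon)$ leaves an error of at most $\varepsilon$.

After substituting for $\xi$, each cosine times $\delta^2$ is a function of one linear form in $x$. Its size and second derivatives are $O((1+|j|+|\theta|)^2)$. Apply Proposition 7(b) to each term and add. The multiples of $q$ have a bounded sum because the Fourier coefficients decay rapidly.

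*Step 2. Every table $\alpha$ is carried.*

We first store its values on $G:=\delta\mathbb Z^d\cap[0,2]^d$. Put $K:=\lceil C\delta^{-1}A^{r/(2d)}\rceil$, and let $\Lambda$ be uniformly distributed on $[0,1]^{r\times d}$. For $z\ne0$,
$$\Pr\big(\|\Lambda z\|_\infty<\sqrt A\big)\le\big(2\sqrt A/\|z\|_\infty\big)^r.$$
Since $r<d$, the sum of these bounds over the non-zero $z\in K\delta\mathbb Z^d\cap[-2,2]^d$ is
$$O\Big(\sum_{1\le i\le2/(K\delta)}i^{d-1}\Big(\frac{\sqrt A}{iK\delta}\Big)^r\Big)=O\big(A^{r/2}(K\delta)^{-d}\big),$$
which is less than one for large $C$. So we can fix a $\Lambda$ that maps each class $G_\nu:=G\cap\delta(\nu+K\mathbb Z^d)$, $\nu\in\{0,\dots,K-1\}^d$, injectively to a $\sqrt A$-separated set.

Using disjoint bumps of width $\sqrt A$, choose smooth $g_\nu\colon\mathbb R^r\to[-A,A]$ with $g_\nu(\Lambda v)=\alpha(v)$ on $G_\nu$, with gradient $O(\sqrt A)$ and Hessian $O(1)$. Choose a smooth $K$-periodic $\chi\colon\mathbb R\to[0,2]$ that vanishes on $K\mathbb Z$, equals 2 at all other integers, and has first and second derivatives $O(1)$. Put
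$$\tilde\alpha(x):=\min_\nu\Big\{g_\nu(\Lambda x)+\delta^2\sum_i\chi(x_i/\delta-\nu_i)\Big\}.$$
At $v\in G_\nu$ the term indexed by $\nu$ equals $\alpha(v)$, and every other term is at least $2\delta^2-A\ge A$. Thus $\tilde\alpha=\alpha$ on $G$. Also $\tilde\alpha=O(\delta^2)$, and $\tilde\alpha$ is $C_1\delta$-Lipschitz for $\|\cdot\|_1$ with $C_1=O(1)$. By Proposition 7(b), $\tilde\alpha+B_1q$ is a formula of size $O(K^d)=O(1+\delta^{-d}A^{r/2})$. Because the terms are combined by a minimum, $B_1=O(1)$.

Next we spread the stored values over the cells. On the $i$th axis take as *nodes* the point $0$ and the points $\delta(\omega_i\pm2+5\mathbb Z)$. Consecutive nodes are between $\delta$ and $4\delta$ apart, and the nodes divide $\mathbb R^d$ into boxes. Number the nodes on each axis in increasing order. Each box then has exactly one corner of each parity $e\in\{0,1\}^d$.

Let $\bar q$ be the sum over $i$ of the piecewise linear interpolants of $2-x_i^2$ at all nodes. Define $q_e$ in the same way, using on the $i$th axis only the nodes of parity $e_i$. By Proposition 7(a), $q_e$ is a formula of size $O(1)$. If $v$ is the corner of parity $e$ of a box containing $x$, then direct computation in each coordinate gives
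$$\delta\|x-v\|_1\le\bar q(x)-q_e(x)\le4\delta\|x-v\|_1,\qquad0\le q(x)-\bar q(x)\le4\delta\|x-v\|_1.\tag{4}$$

Put $B_2:=4B_1+C_1+2$ and $B:=B_1+B_2$, and define
$$F_e:=\tilde\alpha+B_1q+B_2q_e,\qquad F:=\operatorname{hull}_eF_e .$$
Each $F_e$, and hence $F$, equals $Bq+O(\delta^2)$ on $X$. For $x\in X$ choose a box in the orthant containing $x$; its corners lie in $G$. By (4) and the Lipschitz bound,
$$F_e(x)\le B\bar q(x)+\alpha(v)-2\delta\|x-v\|_1,\tag{5}$$
with equality when $x=v$.

Consider a cell that meets $Y$. Its closure meets the orthant in a single box $Q$, and $Q\subset X$ because $4d\delta\le\frac1{2n}$. Let $\alpha_Q$ be the table value there, and let $T$ be the affine function equal to $B\bar q+\alpha_Q$ on $Q$. The slope of each interpolant in $\bar q$ drops by at least $2\delta$ at each node. Hence
$$T(x)\ge B\bar q(x)+\alpha_Q+2\delta\operatorname{dist}_1(x,Q),$$
and with (5),
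$$T(x)-F_e(x)\ge\alpha_Q-\alpha(v)+2\delta\operatorname{dist}_1(v,Q).$$
If $v\in Q$ the right side is zero. Otherwise it is at least $2\delta^2-2A\ge0$. So $F\le T$ on $X$. Equality holds at the corners of $Q$, and by concavity throughout $Q$. We conclude that $F=B\bar q+\alpha$ on $U$.

Finally, on $Q=\prod_i[a_i,b_i]$ we have $q-\bar q=\sum_i(x_i-a_i)(b_i-x_i)$. The distinct intervals $[a_i,b_i]$ on one axis are at least $\delta$ apart. Using cutoffs, the $i$th summand therefore extends to a single smooth function of $x_i$ of size $O(\delta^2)$ with second derivative $O(1)$. By Proposition 7(b) we can add $B$ times these functions to $F$, along with a bounded multiple of $q$. Thus $\alpha$ is carried.

*Step 3. If $z$ and $-z$ are carried, then so is $-z^2/(\delta^2q)$.*

Let $F_\pm$ carry $\pm z$ with a common $B\ge1$, so large that $|F_\pm-Bq|\le B\delta^2$ on $X$. Then $|F_+-F_-|\le\delta^2(F_++F_-)$ on $X$. Let $h(t):=t^2/\delta^2$ for $|t|\le\delta^2$, and $h(t):=2|t|-\delta^2$ otherwise. Since $h$ is convex and at most 2 on $[-1,1]$, the function
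$$\varphi(y_1,y_2):=(y_1+y_2)\Big(2-h\Big(\frac{y_1-y_2}{y_1+y_2}\Big)\Big)$$
belongs to $\mathcal B_2$. On $X$,
$$\frac B2\,\varphi(F_+,F_-)=B(F_++F_-)-\frac{B(F_+-F_-)^2}{2\delta^2(F_++F_-)}=2B^2q+O(\delta^2).$$
On $U$, where $z=O(\delta^2)$, the same expression equals $2B^2q-z^2/(\delta^2q)+O(\varepsilon\delta^2)$.

*Step 4. The function $u:=\sum_{v\in V}\alpha_v\psi((x-v)/\delta)$ is carried.*

Let $\Psi(\xi)$ be the 5-periodisation of $\psi$, so that $u=\alpha\Psi$ on $U$. Put
$$w:=-\tfrac12\delta^2q\Psi,\qquad\beta:=\sqrt{\delta^4-\alpha^2}-\delta^2 .$$
Since $|\beta|\le|\alpha|$, the function $\beta$ is also a table. Expanding the squares shows that
$$\alpha\Psi=-\frac{(\alpha+w)^2}{\delta^2q}-\frac{(\beta+\delta^2)^2}{\delta^2q}+\delta^2\Big(\frac1q+\frac{q\Psi^2}4\Big).$$
On $X$, both $q$ and $1/q$ agree with periodic Gevrey functions. So the last term is carried by Step 1. The functions $\pm(\alpha+w)$ and $\pm(\beta+\delta^2)$ are carried by Steps 1 and 2, and so the first two terms are carried by Step 3.

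*Step 5. From $U$ to $Y$.*

Let $F$ carry $u$. Choose smooth, non-negative, 5-periodic $\chi_1$ and $\chi_2$ such that, on $[-\frac52,\frac52]$,

- $\chi_1(t)=0$ for $|t|\le\frac32$, and $\chi_1(t)=1$ for $|t|\ge2$;
- $\chi_2(t)=1$ for $|t|\le1$, and $\chi_2(t)=0$ for $|t|\ge\frac32$.

Take a constant $C$ such that $C\delta^2$ exceeds both $|u|$ and $|F-Bq|$ on $X$, and put
$$E:=\min\Big\{F-Bq+C\delta^2\sum_i\chi_1(\xi_i),\ \ C\delta^2\chi_2(\xi_1),\ \dots,\ C\delta^2\chi_2(\xi_d)\Big\}.$$
By Proposition 7(b), $E+B'q$ is a formula of the required size for some $B'=O(1)$.

Let $x\in Y$, and reduce $\xi$ modulo 5 to $[-\frac52,\frac52]^d$. If $\|\xi\|_\infty\le\frac32$, the first entry is $u+O(\varepsilon\delta^2)$ and the others are at least $u$. Otherwise $u=0$, the least of the last $d$ entries is zero, and the first entry is at least $-O(\varepsilon\delta^2)$. In both cases $E=u+O(\varepsilon)$. ■

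**Proof (Proposition 9)** Relabel the classes so that $p^0_n\ge1/n$, and let $x^0\in X$ correspond to $p^0$. We will choose a small constant $\mu>0$, and then a small constant $\delta_0\le\frac1{8nd}$. The set $Z:=\{x\in X:|x-x^0|\le\delta_0\}$ lies in $Y$.

Fix a Gevrey function $\psi$ supported in $[-1,1]^d$ whose integer translates sum to one. Let $T_v$ be the Taylor polynomial of $L$ at $v$ of degree $\lceil s\rceil-1$. With $\delta_j:=2^{-j}\delta_0$, put
$$L_j(x):=\sum_{v\in\delta_j\mathbb Z^d}T_v(x)\,\psi\Big(\frac{x-v}{\delta_j}\Big)=L(x)+O(\delta_j^s).$$
For $j\ge1$,
$$u_j:=L_j-L_{j-1}=\sum_{v\in\delta_j\mathbb Z^d}\ \sum_{v'\in2\delta_j\mathbb Z^d}(T_v-T_{v'})\,\psi(\xi)\,\psi\Big(\frac{\xi+e}2\Big),$$
where $\xi=(x-v)/\delta_j$ and $e=(v-v')/\delta_j\in\mathbb Z^d$. Only pairs with $\|e\|_\infty\le3$ contribute. For these, $T_v-T_{v'}=O(\delta_j^s)$ on $\|\xi\|_\infty\le1$, so its coefficients as a polynomial in $\xi$ are $O(\delta_j^s)$. Thus $u_j$ is a sum of boundedly many expansions of the kind in Proposition 8. Their coefficients are $O(\delta_j^s)$, and their profiles $\xi^\gamma\psi(\xi)\psi((\xi+e)/2)$ come from a fixed finite list.

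Let $Q$ be the quadratic Taylor polynomial of $L$ at $x^0$. On $Z$ we have $L_0=Q+u_0$, where
$$u_0:=\sum_{v\in\delta_0\mathbb Z^d,\ \|v-x^0\|_\infty\le2\delta_0}(T_v-Q)\,\psi\Big(\frac{x-v}{\delta_0}\Big).$$
This has the same form, with profiles $\xi^\gamma\psi(\xi)$ and coefficients $O(\delta_0^{\min\{s,3\}})$.

Put $\mu_j:=\mu/(j+1)^2$. Because $s>2$, for any $\mu$ we can take $\delta_0$ so small that these coefficient bounds, divided by $\mu_j$, are at most $\delta_j^2$ for every $j\ge0$. Let $J$ be least with $\delta_J^s\le\varepsilon$. Apply Proposition 8 to $u_j/\mu_j$ for each $j\le J$, multiply by $\mu_j$, and add. The resulting formula equals
$$\beta q+L-Q+O(\varepsilon)\quad\text{on }Z,\qquad\text{where }0\le\beta\le C(n,s)\,\mu .\tag{6}$$
Its size is
$$O\Big(\sum_{j\le J}\big((j+1)^r\delta_j^{\,sr/2-d}+\log^{4d}(1/\varepsilon)\big)\Big)=O\big(\varepsilon^{-\kappa}\log^{4n}(1/\varepsilon)\big).$$

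It remains to represent $Q-\beta q$ on $Z$. For suitable orthonormal $\theta_i$,
$$Q-\beta q=T-\sum_{i=1}^d\lambda_i\langle\theta_i,x-x^0\rangle^2,$$
where $T$ is the tangent plane of $L-\beta q$ at $x^0$. The tangent plane of $L$ is at least $1/R$ on $X$, and $\nabla^2L(x^0)\preceq-I/R$. For small $\mu$ we therefore have $T\ge\frac1{2R}$ on $X$ and $0\le\lambda_i=O(1)$.

Let $h(t):=t^2$ for $|t|\le\delta_0$, and $h(t):=2\delta_0|t|-\delta_0^2$ otherwise. On $Z$, the function $Q-\beta q$ agrees with
$$\Big(T-\frac1{2R}\Big)+\sum_{i=1}^d\Big(\frac1{2Rd}-\lambda_i\,h\big(\langle\theta_i,x-x^0\rangle\big)\Big).$$
For small $\delta_0$, every term is concave and non-negative on $X$ and depends on one linear form. By Proposition 7(a) their sum is a formula of size $O(1)$. Adding it to (6) gives $L+O(\varepsilon)$ on $Z$. Replacing $\varepsilon$ by a constant multiple completes the proof. ■
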